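\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{theoremA}{Theorem A}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{On Explicit Binary Codes Approaching the Gilbert--Varshamov Bound for Almost Every Codeword}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study binary codes for the \textit{adversarial wiretap channel} (AWTC), whose adversary reads a fraction $r$ of a codeword and then flips a fraction $p$ of it. We place no restriction on $r$. For $r=1$, the best rate known to be achievable is the Gilbert--Varshamov rate $1-H_2(2p)$, even under the average error criterion. Known ways of reaching this rate draw the code at random or run a search of exponential length.

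We approach this rate explicitly under the average error criterion. For every fixed $\delta\in(0,1/2)$ and $\epsilon>0$, we give a non-linear code of blocklength $n$ and rate at least $1-H_2(\delta)-\epsilon$ in which all but a $2^{-\Omega(n)}$ fraction of the codewords lie at distance more than $\delta n$ from every other codeword. The code is constructed and encoded in deterministic polynomial time. Taking $\delta=2p$ gives exponentially small average error on the AWTC for every $p<1/4$ and every $r$. A subcode with the same rate guarantee has minimum distance more than $\delta n$ and a deterministic encoder running in time $2^{O(n^{1-c})}$, where $c=c(\delta,\epsilon)>0$. For $\delta\le 0.154$, explicit pseudolinear codes give a sharper average error bound. We give neither a polynomial-time decoder nor a polynomial-time encoder for the subcode.
\end{abstract}

\section{Introduction}

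Gilbert \cite{Gilbert} and Varshamov \cite{Varshamov} showed that binary codes of relative distance $\delta$ exist at every rate below $1-H_2(\delta)$, where $H_2$ is the binary entropy function. Finding such codes explicitly is one of the oldest problems in coding theory. Throughout this article, \textit{explicit} means that one deterministic algorithm, given the blocklength $n$ and a message, outputs the codeword in time polynomial in $n$.

We approach the problem through the binary adversarial wiretap channel $\text{AWTC}_{p,r}$. Its adversary is computationally unbounded, reads $rn$ codeword bits of its choice, and then flips up to $pn$ bits. Reliability is measured by the \textit{average error criterion}, which tolerates failure on a small fraction of the messages. In the less noisy region $r<1-H_2(p)$, random codes achieve the capacity $1-H_2(p)$ \cite{Wang,DJL}. Ruzomberka, Nikbakht, Brinton and Poor \cite{RNBP} showed that random \textit{pseudolinear} codes, which have efficient encoders, do so as well. They proposed derandomizing these codes further.

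We carry out a complete derandomization at the other end of the model, where the adversary may read everything. There, the Gilbert--Varshamov (GV) rate $1-H_2(2p)$ is the best rate known even without any efficiency requirement. A message is safe from such an adversary if its codeword is \textit{isolated}, meaning that no other codeword lies within distance $2pn$ of it. In a linear code either all codewords are isolated or none are, so averaging over messages gains nothing. We show that for non-linear codes it gains enough to make the GV rate explicit.

\subsection{Seeded Concatenated Codes}

A pseudolinear code \cite{GI,RNBP} sends a message to a column of a BCH parity check matrix and multiplies that column by a matrix $G$. The simplest non-linear case is
\begin{equation}\label{eq:pl}
\C(u)=G\begin{pmatrix}u\\u^3\end{pmatrix},\qquad u\in\F_{2^k},\quad G\in\F_2^{n\times 2k}.
\end{equation}
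At high rates, the randomness of the message can replace the randomness of $G$ (Theorem \ref{thm:pl}). Our main construction also takes its randomness from the message, and it works at every rate.

We split the message into a long part $u$ and a short part $s$, called the \textit{seed}. The long part is encoded by a Reed--Solomon code over a prime field. Each field element is assigned a small family of binary representations, which together form a pseudolinear code of logarithmic length. The seed determines which representation is transmitted at each position. The seed is not known to the receiver in advance, and it need not be hidden from the adversary.

\subsection{Results}

\begin{theoremA}[Informal Version of Theorem \ref{thm:main} and Corollary \ref{cor:main}]
Fix $\delta\in(0,1/2)$ and $\epsilon\in(0,1-H_2(\delta))$. For all large $n$, there is an explicit binary code of rate at least $1-H_2(\delta)-\epsilon$ in which all but a $2^{-\Omega(n)}$ fraction of the codewords are at distance more than $\delta n$ from every other codeword. For every $r\in[0,1]$, its average error on the $\text{AWTC}_{\delta/2,r}$ is $2^{-\Omega(n)}$.
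\end{theoremA}

The formal statement is stronger. For \textit{every} $u$, at most $2^{n^{1-c}}$ seeds give a codeword that is not isolated, where $c>0$ depends on $\delta$ and $\epsilon$. This has two further consequences. First, an encoder with $O(n^{1-c})$ private random bits protects every message, with high probability, against an adversary that sees both the codeword and those bits. Second, searching for a good seed gives a code with true minimum distance more than $\delta n$ whose encoder is deterministic and runs in subexponential time.

For $\delta\le0.154$ we also give an explicit $G$ for the code (\ref{eq:pl}). With $k=n(1-H_2(\delta))-j$ message bits and $j=o(n)$, at most a $2^{2-j}$ fraction of its codewords fail to be isolated.

\subsection{Related Work \& Discussion}

At constant rates, the distance guarantees of explicit concatenated codes \cite{Zyablov,Justesen} stay away from the GV bound. At relative distance $1/2-\eta$, Ta-Shma's explicit codes \cite{TaShma} have rate $\eta^{2+o(1)}$, against a GV rate of $\Theta(\eta^2)$. The GV bound itself is reached deterministically in time exponential in the message length \cite{PR}, and by most members of a small ensemble under a hardness assumption \cite{CSW}. Thommesen \cite{Thommesen} reached it by concatenating a Reed--Solomon code with independent random inner codes. Doron, Mosheiff and Wootters \cite{DMW} studied how to derandomize that construction, and noted that no construction using $o(n)$ random bits was known. To our knowledge, no explicit binary family was previously known to approach the GV bound at a fixed $\delta$, even for most of its codewords. We also know of no earlier deterministic construction in time $2^{o(n)}$. The explicit capacity-achieving codes of Guruswami and Smith \cite{GS} are designed for the oblivious case $r=0$.

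Our proof borrows several ideas. Varying the inner encoding across positions is due to Justesen and Thommesen. Pruning a list with a short random string appears in \cite{Langberg,GS}, where the string must be secret. The independence of codeword differences along a forest comes from \cite{RNBP}. Cubic checks are a standard tool for error detection \cite{KT}. Lemma \ref{lem:list} adapts interpolation with hidden derivatives, introduced by Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ} to list decode Reed--Solomon codes over prime fields (see also \cite{Jeronimo}).\footnote{These two preprints are cited from memory. We use no statement from them, and Appendix \ref{app:list} is self-contained.} We combine that method with weighted multiplicities, as in \cite{KV}, and with Kopparty's power series argument \cite{Kopparty}. Our main contribution is the passage from a subexponential list to an isolated codeword without any secret.

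In the less noisy region, our rate is below that of the random codes of \cite{RNBP}. As in that work, we analyze minimum distance decoding and do not supply an efficient decoder. The exponents in our running times depend on $\delta$ and $\epsilon$. The classical problem, which asks for a polynomial-time encoder with no exceptional codewords, is not settled here.

\section{Preliminaries and Formal Results}

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$. Hamming distance is denoted $d_H$, and the weight of a binary string $x$ is $|x|$. Asymptotic notation refers to $n\to\infty$, and its hidden constants may depend on fixed parameters such as $\delta$ and $\epsilon$. For $\delta\in(0,1/2)$, the quantity $\delta^w(1-\delta)^{n-w}$ decreases with $w$. Hence
\begin{equation}\label{eq:entropy}
\delta^w(1-\delta)^{n-w}\ge 2^{-nH_2(\delta)}\qquad\text{for all }w\le\delta n.
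\end{equation}

\subsection{Coding Scheme}

\textit{Encoding:} A code is a map $\C:\mathcal M\to\{0,1\}^n$, and its rate is $(\log_2|\mathcal M|)/n$. Alice picks a uniform message $M\in\mathcal M$ and sends $\C(M)$.

\textit{Decoding:} Bob outputs a message whose codeword is nearest to the string he receives.

\textit{Model of the AWTC:} The adversary knows $\C$. It reads at most $rn$ coordinates of $\C(M)$ and then adds an error string of weight at most $pn$. Both choices may be randomized.

\textit{Probability of Decoding Error:} We let $P_{\mathrm{error}}(\C)$ be the probability that Bob's output differs from $M$, maximized over the adversary's strategies.

\begin{definition}
A message $m$ is \emph{$\delta$-isolated} if $d_H(\C(m),\C(m'))>\delta n$ for every $m'\ne m$.
\end{definition}

By the triangle inequality, a $2p$-isolated message is decoded correctly after any $pn$ flips. So for every $r$, $P_{\mathrm{error}}(\C)$ is at most the fraction of messages that are not $2p$-isolated.

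\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1/2)$ and $\epsilon\in(0,1-H_2(\delta))$. There are a constant $c\in(0,1)$ and an explicit family of codes
\[
\C:\{0,1\}^k\times\{0,1\}^\ell\to\{0,1\}^n,\qquad k\ge(1-H_2(\delta)-\epsilon)n,\quad \ell=\Theta(n),
\]
defined for all large $n$, with the following property. For every $u\in\{0,1\}^k$ there is a set $\mathcal S(u)\subseteq\{0,1\}^\ell$ of size at most $2^{n^{1-c}}$ such that $(u,s)$ is $\delta$-isolated whenever $s\notin\mathcal S(u)$. Given $(u,s)$, membership of $s$ in $\mathcal S(u)$ can be decided deterministically in time $2^{O(n^{1-c})}$.
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $p\in(0,1/4)$ and $\epsilon\in(0,1-H_2(2p))$. There is a constant $c\in(0,1)$ such that, for all large $n$, each of the following exists with rate at least $1-H_2(2p)-\epsilon$.
\begin{enumerate}
\item An explicit code with $P_{\mathrm{error}}=2^{-\Omega(n)}$ on the $\text{AWTC}_{p,r}$ for every $r\in[0,1]$.
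\item A polynomial-time encoder that uses $O(n^{1-c})$ private random bits and has error probability at most $2^{-n^{1-c}}$ for every message. This holds even if the adversary sees the message and the random bits.
\item A code of minimum distance more than $2pn$ whose encoder is deterministic, needs no preprocessing, and runs in time $2^{O(n^{1-c})}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $\delta=2p$. For 1), the message is $(u,s)$, and at most a $2^{n^{1-c}-\ell}$ fraction of the messages are not isolated. For 2), the message is $u$. Alice draws $\lceil 2n^{1-c}\rceil$ bits of $s$ at random and sets the others to zero, and Bob discards the seed after decoding. For 3), encode $u$ as $\C(u,s)$, where $s$ is the first seed outside $\mathcal S(u)$. Finding it takes at most $2^{n^{1-c}}+1$ membership tests.
\end{proof}

\begin{remark}
When $r=1$, the messages that are decoded correctly under every error string have disjoint Hamming balls of radius $\lfloor pn\rfloor$. They make up at least a $1-P_{\mathrm{error}}$ fraction of all messages. Thus a code of asymptotic rate above $1-H_2(2p)$ with $P_{\mathrm{error}}\le1/2$, explicit or not, would improve the asymptotic GV bound.
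\end{remark}

Our second theorem concerns the pseudolinear code (\ref{eq:pl}). It is proved in Appendix \ref{app:pl}.

\begin{theorem}\label{thm:pl}
Fix $\delta\in(0,1/2)$ and $R_0>\frac12\log_2(2-2\delta)$. For all large $n$ and every integer $k\in[R_0n,n]$, one can compute in deterministic polynomial time a matrix $G$ such that at most a $4\cdot2^{k-n(1-H_2(\delta))}$ fraction of the messages of the code (\ref{eq:pl}) are not $\delta$-isolated.
\end{theorem}

For $\delta\le0.154$ we have $\frac12\log_2(2-2\delta)<1-H_2(\delta)$, so the theorem covers rates just below the GV rate.

\subsection{A List-Size Bound}

The proof of Theorem \ref{thm:main} uses the following bound on the number of Reed--Solomon codewords that are likely under a product distribution.

\begin{lemma}\label{lem:list}
Let $q$ be prime, let $1\le K\le N\le q$, and let $\alpha_1,\dots,\alpha_N\in\F_q$ be distinct. Let $D\ge2$ and $d\ge(D+1)\ln(D+1)$ be integers with
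\begin{equation}\label{eq:char}
ND(4+\ln d)\le Kq.
\end{equation}
For $i\in[N]$, let $\pi_i:\F_q\to[0,1]$ satisfy $\sum_y\pi_i(y)\le1$. Then the set
\[
\mathcal L=\Big\{f\in\F_q[X]:\ \deg f<K,\ \ \prod_{i=1}^N\pi_i(f(\alpha_i))\ge d^K(64/D)^N\Big\}
\]
has at most $q^{2d+5}$ elements. If the weights $\pi_i(y)$ are rationals with $q^{O(1)}$ bits, then $\mathcal L$ can be listed deterministically in time $q^{O(d)}$.
\end{lemma}

We will take $D$ and $d$ close to $q^{1-\gamma}$ for a small constant $\gamma$. The threshold is then $q^{K-N+O(\gamma N)}$, which is nearly the threshold for a random code of the same size. The proof is in Appendix \ref{app:list}.

\section{Proof of Theorem \ref{thm:main}}

It suffices to treat rational $\delta$ and to build a code of length $n'=n-O(\log n)$, with rate and distance measured relative to $n'$. Indeed, we may run the construction with a slightly larger rational $\delta$ and with $\epsilon/2$, and then pad with zeros. Throughout, $n$ is sufficiently large.

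\subsection{Overview of Proof of Theorem \ref{thm:main}}

Suppose first that each Reed--Solomon symbol is simply written in binary. Below the GV rate, Lemma \ref{lem:list} shows that every codeword has subexponentially many others within relative distance $\delta$. One might try to remove these neighbors by adding a short algebraic check to the message. However, binary expansion does not respect addition modulo a prime. The neighbors of a codeword therefore depend on the entire message, including the key of the check.

We avoid this dependence by keeping the seed out of the Reed--Solomon code. For a fixed $u$, we establish two properties.
\begin{itemize}
\item \textit{Property 1.} There is one list $\mathcal L(u)$ of subexponential size that accounts for every $u'$ such that $\C(u,s)$ and $\C(u',s')$ are near each other for \textit{some} seeds $s,s'$ (Lemma \ref{lem:neighbors}). Allowing all seeds at once costs little rate, because each symbol has few representations.
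\item \textit{Property 2.} Each member of this list spoils only a constant number of seeds $s$, however $s'$ is chosen. The reason is that, for any two symbols, only a few representations of the first are close to a representation of the second (Lemma \ref{lem:inner}), and few seeds select those representations often (Lemma \ref{lem:seed}).
\end{itemize}
Since the list does not depend on $s$, multiplying the two bounds counts all the bad seeds.

\subsection{Detailed Proof of Theorem \ref{thm:main}}

We first fix the constants. Since $H_2(\delta)>2\delta$, there is a rational $\beta\in(0,1/4)$ with
\begin{equation}\label{eq:beta}
(H_2(\delta)-2\beta)(1/2-\beta)>\delta.
\end{equation}
Choose rationals $\gamma$ and $\rho$ with
\begin{equation}\label{eq:gamma}
0<\gamma\le\min\{\epsilon/7,\ \beta^2/2\},\qquad 5\gamma\le1-H_2(\delta)-\rho\le6\gamma,
\end{equation}
and note that $\rho>0$. Put
\[
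L=\lceil3/\beta^2\rceil,\qquad \zeta=\frac{\beta^2}{4L},\qquad e_0=\lceil2/\gamma\rceil,\qquad e_1=\lceil2e_0/\zeta\rceil.
\]

The remaining parameters depend on $n$. Let $b=\lceil\log_2n\rceil+1$, and let $q$ be the largest prime not exceeding $2^b$. By Bertrand's postulate, $n\le2^{b-1}<q\le2^b\le4n$. Let $N$ be the largest multiple of $e_1$ not exceeding $n/b$, and set
\[
T=2^{\lfloor\gamma b\rfloor},\qquad K=\lfloor\rho N\rfloor,\qquad k=K(b-1),\qquad n'=Nb.
\]
Then $n'=n-O(\log n)$ and $k/n'\to\rho>1-H_2(\delta)-\epsilon$. Every field used below has size $n^{O(1)}$, so it can be constructed by exhaustive search.

For a map $g:\F_q\times\F_T\to\{0,1\}^b$, call two \textit{distinct} pairs $(y,t)$ and $(y',t')$ \textit{close} if their images are at distance less than $(1/2-\beta)b$. For $y,y'\in\F_q$, possibly equal, define
\[
\mathcal A(y,y')=\{t\in\F_T:\ (y,t)\text{ is close to }(y',t')\text{ for some }t'\in\F_T\}.
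\]

\begin{lemma}[Inner Code]\label{lem:inner}
One can find in deterministic polynomial time a map $g$ such that
\begin{enumerate}
\item every string in $\{0,1\}^b$ has at most $T^2$ preimages, and
\item $|\mathcal A(y,y')|<2L$ for all $y,y'\in\F_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa=\max\{2L,e_0\}$. Identify $\F_q\times\F_T$ with a subset of $\F_{2^{2b}}$. Draw a uniform polynomial of degree less than $\kappa$ over this field, and let $g$ output the first $b$ bits of its value. The values of $g$ are uniform and $\kappa$-wise independent. There are $n^{O(1)}$ such polynomials, and both conditions can be checked in polynomial time. It therefore suffices to show that each condition fails with probability $o(1)$.

For 1), let $J$ be the number of preimages of a fixed string. Then
\[
\mathbb E[J(J-1)\cdots(J-\kappa+1)]\le(qT2^{-b})^\kappa\le T^\kappa.
\]
If $J>T^2$, this product is at least $(T^2/2)^\kappa$. By Markov's inequality and a union bound, 1) fails with probability at most $2^b(2/T)^\kappa$. This is $O(2^{-b})$ because $\gamma\kappa\ge2$.

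For 2), fix $y,y'$ and form the graph whose edges are the close pairs $\{(y,t),(y',t')\}$. If $|\mathcal A(y,y')|\ge2L$, then at least $2L$ vertices have positive degree, so the graph contains a forest with $L$ edges. There are at most $T^{2L}$ candidates for this forest.

A fixed candidate has at most $2L$ vertices, whose images are independent and uniform. Removing leaves one at a time shows that the $L$ differences along its edges are also independent and uniform. By Hoeffding's inequality, each difference has weight below $(1/2-\beta)b$ with probability at most $2^{-2\beta^2b}$. Using $2\gamma\le\beta^2$, we conclude that 2) fails with probability at most
\[
q^2T^{2L}2^{-2\beta^2bL}\le2^{2b-\beta^2bL}\le2^{-b}.\qedhere
\]
\end{proof}

\begin{lemma}[Seed Code]\label{lem:seed}
For some $\ell=\Theta(n)$, there is an explicit map $s\mapsto(t_1(s),\dots,t_N(s))$ from $\{0,1\}^\ell$ to $\F_T^N$ such that
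\begin{enumerate}
\item the images of distinct seeds agree in at most $\zeta N$ positions, and
\item for any sets $A_1,\dots,A_N\subseteq\F_T$ of size at most $2L$, at most $1/\zeta$ seeds satisfy $t_i(s)\in A_i$ for $\beta N$ or more indices $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a Reed--Solomon code over $\F_{T^{e_0}}$ of length $N/e_1$ and dimension $K_0=\lfloor\zeta N/(2e_1)\rfloor$. Concatenate it with a Reed--Solomon code over $\F_T$ of length $e_1$ and dimension $e_0$. Both codes exist because $T^{e_0}\ge N$ and $T\ge e_1$. The message length is $\ell=K_0e_0\log_2T=\Theta(n)$ bits.

Two distinct outer codewords share fewer than $K_0$ symbols, which account for at most $\zeta N/2$ agreements. Every other outer symbol accounts for fewer than $e_0\le\zeta e_1/2$ agreements. This proves 1).

For 2), suppose that $J\ge1$ seeds have the stated property. Let $J_{i,t}$ count those with $t_i(s)=t$. The Cauchy--Schwarz inequality and 1) give
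\[
\frac{(\beta NJ)^2}{2LN}\le\sum_{i=1}^N\sum_{t\in A_i}J_{i,t}^2\le NJ+\zeta NJ^2.
\]
The left side equals $2\zeta NJ^2$, so $J\le1/\zeta$.
\end{proof}

We can now define the code. Cut $u\in\{0,1\}^k$ into $K$ integers of $b-1$ bits each. Use them as the coefficients of a polynomial $f_u\in\F_q[X]$ of degree less than $K$. Distinct strings give distinct polynomials because $q>2^{b-1}$. Set
\begin{equation}\label{eq:code}
\C(u,s)=\Big(g\big(f_u(1),t_1(s)\big),\ \dots,\ g\big(f_u(N),t_N(s)\big)\Big)\in\{0,1\}^{n'}.
\end{equation}
By Lemmas \ref{lem:inner} and \ref{lem:seed}, this code is explicit.

\begin{lemma}[One List for All Seeds]\label{lem:neighbors}
For every $u$ there is a set $\mathcal L(u)$ of polynomials such that, for all $s,u',s'$,
\[
d_H(\C(u,s),\C(u',s'))\le\delta n'\quad\Longrightarrow\quad f_{u'}\in\mathcal L(u).
\]
Its size, and the time needed to list it, are $2^{O(n^{1-\gamma}\log^2n)}$.
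\end{lemma}

\begin{proof}
For $x,x'\in\{0,1\}^b$, let $\omega(x,x')=\delta^{d_H(x,x')}(1-\delta)^{b-d_H(x,x')}$, so that $\sum_{x'}\omega(x,x')=1$. Define
\[
\pi_i(y)=\frac1{T^3}\sum_{t,t'\in\F_T}\omega\big(g(f_u(i),t),\,g(y,t')\big).
\]
As $(y,t')$ varies, $g(y,t')$ takes each value at most $T^2$ times. Hence $\sum_y\pi_i(y)\le1$.

Let $\mathcal L(u)$ be the set in Lemma \ref{lem:list} for these weights, with $\alpha_i=i$, $D=2^b/T$ and $d=Db$. For large $n$ we have $(D+1)\ln(D+1)\le d\le2^b$. Condition (\ref{eq:char}) holds because $N/K=O(1)$, $D=\Theta(n^{1-\gamma})$ and $q>n$. The bounds on size and time follow from $d\log_2q=O(n^{1-\gamma}\log^2n)$.

Suppose that $\C(u,s)$ and $\C(u',s')$ are within distance $\delta n'$. In $\pi_i(f_{u'}(i))$, keep only the term with $t=t_i(s)$ and $t'=t_i(s')$. By (\ref{eq:entropy}),
\[
\prod_{i=1}^N\pi_i(f_{u'}(i))\ge T^{-3N}2^{-H_2(\delta)n'}\ge2^{-(H_2(\delta)+3\gamma)n'}.
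\]
By (\ref{eq:gamma}), the threshold of Lemma \ref{lem:list} satisfies
\[
d^K(64/D)^N\le2^{(\rho-1+\gamma+6/b)n'}\le2^{-(H_2(\delta)+4\gamma-6/b)n'}.
\]
Once $b\ge6/\gamma$, the product is at least the threshold, and so $f_{u'}\in\mathcal L(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathcal S(u)$ consist of the seeds $s$ for which some $f\in\mathcal L(u)$ satisfies
\[
\big|\{i\in[N]:\ t_i(s)\in\mathcal A(f_u(i),f(i))\}\big|\ge\beta N.
\]
By Lemmas \ref{lem:inner} and \ref{lem:seed}, each $f$ contributes at most $1/\zeta$ seeds. With $c=\gamma/2$, Lemma \ref{lem:neighbors} gives $|\mathcal S(u)|\le|\mathcal L(u)|/\zeta\le2^{n^{1-c}}$. Membership is decided within the claimed time by listing $\mathcal L(u)$ and testing each element.

Now let $s\notin\mathcal S(u)$ and $(u',s')\ne(u,s)$. If $f_{u'}\notin\mathcal L(u)$, then the two codewords are at distance more than $\delta n'$ by Lemma \ref{lem:neighbors}.

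Suppose instead that $f_{u'}\in\mathcal L(u)$. Compare the pairs $(f_u(i),t_i(s))$ and $(f_{u'}(i),t_i(s'))$ for $i\in[N]$. If $u\ne u'$, they are equal for at most $\rho N$ indices. If $u=u'$, they are equal for at most $\zeta N$ indices. Since $s\notin\mathcal S(u)$, they are close for fewer than $\beta N$ indices. Each remaining index contributes at least $(1/2-\beta)b$ to the distance. As $\rho\le1-H_2(\delta)$ and $\zeta\le\beta$,
\begin{align*}
d_H(\C(u,s),\C(u',s'))&\ge\big(1-\max\{\rho,\zeta\}-\beta\big)(1/2-\beta)n'\\
&\ge(H_2(\delta)-2\beta)(1/2-\beta)n'>\delta n',
\end{align*}
where the last step is (\ref{eq:beta}). Thus $(u,s)$ is $\delta$-isolated.
\end{proof}

\appendices

\section{Proof of Lemma \ref{lem:list}}\label{app:list}

We find one differential equation of order at most $d$ that every $f\in\mathcal L$ satisfies, and then count its solutions. The Hasse derivatives of $f$ are defined by
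\begin{equation}\label{eq:taylor}
f(X+Z)=\sum_{j\ge0}f^{(j)}(X)Z^j.
\end{equation}
For $Q\in\F_q[X,Y_0,\dots,Y_d]$, write $Q[f]=Q(X,f,f^{(1)},\dots,f^{(d)})\in\F_q[X]$. Set
\[
\lambda=\frac D{D+1},\qquad h=\sum_{j=1}^d\frac1j\le1+\ln d,\qquad\Delta=\lceil KDh\rceil+2ND.
\]
By (\ref{eq:char}), $\Delta\le Kq\le q^2$. Call a monomial $X^aY_0^{v_0}\cdots Y_d^{v_d}$ \textit{admissible} if $a+K(v_0+\dots+v_d)<\Delta$. Call $Q$ admissible if all its monomials are. An admissible $Q$ has total degree less than $q$ in $Y_0,\dots,Y_d$, and $\deg Q[f]<\Delta$ whenever $\deg f<K$.

Let $m_i(y)$ be the largest integer $m\ge0$ with $\lambda^{-m}\le1+D\pi_i(y)$. Since $1/(D+1)\le\ln(1/\lambda)\le1/D$,
\begin{equation}\label{eq:mult}
D\ln(1+D\pi_i(y))-1\le m_i(y)\le d.
\end{equation}

\begin{claim}\label{cl:interp}
There is a nonzero admissible $Q$ such that, for all $i\in[N]$ and $y\in\F_q$,
\begin{equation}\label{eq:constraint}
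Q\Big(\alpha_i+Z,\ y-\sum_{j=1}^d(-Z)^jY_j,\ Y_1,\dots,Y_d\Big)\equiv0\pmod{Z^{m_i(y)}}
\end{equation}
in $\F_q[Z,Y_1,\dots,Y_d]$.
\end{claim}

\begin{proof}
For $v=(v_1,\dots,v_d)\in\mathbb Z_{\ge0}^d$, let $\|v\|=\sum_jv_j$ and $w(v)=\sum_jjv_j$. Let $P(W)$ count the vectors $v$ with $w(v)\le W$. We look for $Q$ among the admissible polynomials whose monomials all satisfy $w(v_1,\dots,v_d)\le W$. The integer $W\ge0$ will be chosen by averaging.

\textit{Unknowns.} For a given $v$, the number of admissible choices of $(a,v_0)$ is
\begin{equation}\label{eq:phi}
\varphi(v)=\sum_{v_0\ge0}(\Delta-K\|v\|-Kv_0)^+\ge\frac{\big((\Delta-K\|v\|)^+\big)^2}{2K},
\end{equation}
where we bounded the sum below by an integral. So $Q$ has $U(W)=\sum_{w(v)\le W}\varphi(v)$ unknown coefficients.

\textit{Equations.} In (\ref{eq:constraint}), every factor $Y_j$ produced by substituting for $Y_0$ comes with a factor $Z^j$. Hence every monomial $Z^tY_1^{v_1}\cdots Y_d^{v_d}$ on the left side has $w(v)\le W+t$. The conditions therefore amount to at most
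\[
E(W)=\sum_{i,y}\ \sum_{0\le t<m_i(y)}P(W+t)
\]
homogeneous linear equations.

\textit{Averaging.} Let
\[
\Lambda=\sum_{W\ge0}\lambda^WP(W)=\frac1{1-\lambda}\sum_v\lambda^{w(v)}<\infty.
\]
Since $\sum_{W\ge0}\lambda^WP(W+t)\le\lambda^{-t}\Lambda$, summing a geometric series gives
\begin{equation}\label{eq:eqs}
\sum_{W\ge0}\lambda^WE(W)\le\Lambda\sum_{i,y}D\big(\lambda^{-m_i(y)}-1\big)\le\Lambda D^2\sum_{i,y}\pi_i(y)\le\Lambda ND^2.
\end{equation}
Now draw $v$ with probability proportional to $\lambda^{w(v)}$. Its coordinates are independent and geometric, with
\[
\mathbb E[v_j]=\frac1{(1+1/D)^j-1}\le\frac Dj.
\]
Thus $\mathbb E\|v\|\le Dh$. The right side of (\ref{eq:phi}) is convex and non-increasing in $\|v\|$. By Jensen's inequality,
\begin{equation}\label{eq:unk}
\sum_{W\ge0}\lambda^WU(W)=\Lambda\,\mathbb E[\varphi(v)]\ge\Lambda\frac{(2ND)^2}{2K}\ge2\Lambda ND^2.
\end{equation}
Comparing (\ref{eq:eqs}) and (\ref{eq:unk}), some $W$ has $U(W)>E(W)$. For this $W$, the linear system has a nonzero solution.
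\end{proof}

\begin{claim}\label{cl:vanish}
If $Q$ is as in Claim \ref{cl:interp}, then $Q[f]=0$ for every $f\in\mathcal L$.
\end{claim}

\begin{proof}
Replacing $(X,Z)$ by $(\alpha_i+Z,-Z)$ in (\ref{eq:taylor}) gives
\[
f(\alpha_i+Z)\equiv f(\alpha_i)-\sum_{j=1}^d(-Z)^jf^{(j)}(\alpha_i+Z)\pmod{Z^{d+1}}.
\]
Take $y=f(\alpha_i)$ in (\ref{eq:constraint}) and substitute $Y_j=f^{(j)}(\alpha_i+Z)$. Since $m_i(y)\le d$, it follows that $Q[f]$ vanishes at $\alpha_i$ to order at least $m_i(f(\alpha_i))$. By (\ref{eq:mult}), the definition of $\mathcal L$, and $\ln64>4$,
\begin{align*}
\sum_{i=1}^Nm_i(f(\alpha_i))&\ge D\sum_{i=1}^N\ln\big(D\pi_i(f(\alpha_i))\big)-N\\
&\ge D(K\ln d+4N)-N\ge KDh+3ND-N\ge\Delta.
\end{align*}
This exceeds $\deg Q[f]$, so $Q[f]=0$.
\end{proof}

The last step is the only one that needs $q$ to be prime.

\begin{claim}\label{cl:roots}
For a nonzero admissible $Q$, at most $q^{2d+5}$ polynomials $f\in\F_q[X]$ of degree less than $K$ satisfy $Q[f]=0$. They can be listed in time $q^{O(d)}$.
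\end{claim}

\begin{proof}
Put $Q_0=Q$. As long as $Q_t$ involves some $Y_j$, let $j_t$ be the largest such index and put $Q_{t+1}=\partial Q_t/\partial Y_{j_t}$. All exponents of $Y_{j_t}$ are below the characteristic $q$, so $Q_{t+1}$ is nonzero. It is also admissible. After fewer than $q$ steps, the sequence ends in a nonzero polynomial in $X$ alone.

Let $f$ be a solution. Then there is a $t$ with $Q_t[f]=0$ and $Q_{t+1}[f]\ne0$. Since $\deg Q_{t+1}[f]<q^2$, some $a\in\F_{q^2}$ has $Q_{t+1}[f](a)\ne0$. Write $j=j_t$ and $f(a+Z)=\sum_if_iZ^i$. Then
\[
f^{(l)}(a+Z)=\sum_{i\ge l}\binom ilf_iZ^{i-l}.
\]

Fix $i$ with $j<i<K$, and reduce these series modulo $Z^{i-j+1}$ for $l=0,\dots,j$. No coefficient beyond $f_i$ occurs. The coefficient $f_i$ occurs only for $l=j$, in the term $\binom ijf_iZ^{i-j}$. Hence the coefficient of $Z^{i-j}$ in $Q_t[f](a+Z)$ equals
\[
\binom ij\,Q_{t+1}(a,f_0,\dots,f_j)\,f_i+\big(\text{a known function of }a,f_0,\dots,f_{i-1}\big).
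\]
This coefficient is zero. The multiplier of $f_i$ is nonzero, by the choice of $a$ and because $i<q$. So $f_i$ is determined by the earlier coefficients.

It follows that $f$ is determined by $(t,a,f_0,\dots,f_j)$. There are at most $q\cdot q^2\cdot q^{2(d+1)}=q^{2d+5}$ such tuples. To list the solutions, run the recursion for each tuple with $Q_{t+1}(a,f_0,\dots,f_j)\ne0$ and test the result.
\end{proof}

Claims \ref{cl:interp}--\ref{cl:roots} give $|\mathcal L|\le q^{2d+5}$. For the algorithm, solve (\ref{eq:constraint}) by Gaussian elimination over all admissible monomials. This system has size $q^{O(d)}$. Then list the solutions of $Q[f]=0$ and keep those that satisfy the inequality defining $\mathcal L$. This proves Lemma \ref{lem:list}.

\section{Proof of Theorem \ref{thm:pl}}\label{app:pl}

The field $\F_{2^k}$ can be constructed in deterministic polynomial time \cite{Shoup}. Let $\theta=1-2\delta$. Fix a rational $\tau\in[\theta,1)$ for which $\mu=2R_0-\log_2(1+\tau)$ is positive. We first construct $G$ with
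\begin{equation}\label{eq:dual}
\sum_{v\in\F_2^n:\ v^{\mathsf T}G=0}\tau^{|v|}\le2.
\end{equation}

Fix an integer $A\ge2/\mu$, and let $J=\lfloor n/(A\lceil\log_2n\rceil)\rfloor$. Split the $n$ rows and the $2k$ columns as evenly as possible into $J$ groups each, and take $G$ block diagonal. A block has $b\le n/J+1$ rows and $m\ge2k/J-1$ columns. Both numbers are $O(\log n)$, and
\[
(1+\tau)^b2^{-m}\le4\cdot2^{-\mu n/J}\le4/n^2.
\]

We choose the rows $g_1,\dots,g_b\in\F_2^m$ of a block in order. For $x\in\F_2^m$, let $\Phi_j(x)$ be the sum of $\tau^{|v|}$ over all $v\in\F_2^j$ with $\sum_iv_ig_i=x$. These values add up to $(1+\tau)^j$, and
\[
\Phi_{j+1}(x)=\Phi_j(x)+\tau\Phi_j(x+g_{j+1}).
\]
Let $g_{j+1}$ minimize $\Phi_j$. This takes polynomial time and ensures $\Phi_j(g_{j+1})\le(1+\tau)^j2^{-m}$. Summing over $j$ gives $\Phi_b(0)\le1+(1+\tau)^b2^{-m}\le1+4/n^2$. The left side of (\ref{eq:dual}) is the product of these quantities over the blocks, so (\ref{eq:dual}) holds for large $n$.

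Next, fix $a\ne0$ and $a'$ in $\F_{2^k}$. The equations $u+u'=a$ and $u^3+u'^3=a'$ imply $au^2+a^2u+a^3=a'$. They therefore have at most two solutions $(u,u')$. For $x\in\F_2^n$, define
\[
\psi(x)=2^n\delta^{|x|}(1-\delta)^{n-|x|}=\sum_{v\in\F_2^n}\theta^{|v|}(-1)^{v^{\mathsf T}x}.
\]
Since $\psi\ge0$ and $\theta\le\tau$,
\[
\sum_{u\ne u'}\psi\big(\C(u)+\C(u')\big)\le2\sum_{z\in\F_2^{2k}}\psi(Gz)=2\cdot2^{2k}\sum_{v:\ v^{\mathsf T}G=0}\theta^{|v|}\le4\cdot2^{2k}.
\]
By (\ref{eq:entropy}), each message $u$ that is not $\delta$-isolated contributes at least $2^{n(1-H_2(\delta))}$ to the left side. So there are at most $4\cdot2^{2k-n(1-H_2(\delta))}$ such messages. Dividing by $2^k$ proves Theorem \ref{thm:pl}.

\end{document}
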